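# On the Distance between Nash and Mean Field Loads in Aggregative Games with Applications to Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study the distance between the average strategies at the Nash and at the mean field equilibrium of an aggregative game with $N$ players and no quadratic term in the costs. The price is a smooth, strongly monotone function of the total demand, and the strategy sets are convex and uniformly bounded in a fixed dimension. We show that the known order $N^{-1/2}$ is attained even by line segments. For polytopes with boundedly many faces, however, this requires exceptional values of the inflexible demand. If that demand is random, with bounded support and bounded density, the expected distance is $O(1/N)$, however heterogeneous the players are. The same holds for uniformly strongly convex sets, and fails for general convex sets from dimension three on. We also show that the worst case order is $N^{-2/3}$ for uniformly strongly convex sets, and $1/N$ for polytopes whose edge directions belong to a fixed finite set. The results are applied to the charging of plug-in electric vehicles.

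## I. INTRODUCTION

A grid operator who serves many price-responsive consumers needs to predict their aggregate load. A common prediction is the mean field, or Wardrop, equilibrium, in which consumers ignore their own effect on the price. For plug-in electric vehicles (PEVs) it gives the valley filling profile, which the schemes of [2], [3] approach after adding a quadratic term to the costs.

Paccagnan, Kamgarpour and Lygeros [1] showed that neither the mean field limit nor the quadratic term is needed. For strongly monotone affine prices, the game with $N$ players has a unique Nash equilibrium (NE), which can be computed by broadcasting the mean. This raises a question: without the quadratic term, how much does the exact equilibrium change the predicted load, on the worst day and on a typical one?

With a positive definite quadratic term, the change in the average load is $O(1/N)$ by [5, Theorem 1]. Without it, the best general bound we know of is $O(N^{-1/2})$. It was obtained in [4] for replicated routing games and in [5] for heterogeneous players. Related estimates for congestion games appear in [6], [7]. For affine prices and finitely many polyhedral types in fixed proportions, the rate $1/N$ can be deduced from Robinson's theorem [8], with a constant that depends on the types and the proportions. We are not aware of earlier results on the distance for random demand.

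This paper makes three contributions. First, we improve the worst case bound for two classes of strategy sets. Second, and this is the main result, we prove that averaging over the inflexible demand gives the rate $1/N$ for several broad classes, even if all the players are different. Third, we prove matching lower bounds. The table gives the orders in a fixed dimension $m\ge2$.

| Strategy sets | Worst demand | Random demand |
|---|---|---|
| Polytopes with edge directions in a fixed finite set | $N^{-1}$ | $N^{-1}$ |
| Uniformly strongly convex | $N^{-2/3}$ | $N^{-1}$ |
| Polytopes with boundedly many faces | $N^{-1/2}$ | $N^{-1}$ |
| Semialgebraic of bounded complexity (semialgebraic price) | $N^{-1/2}$ | $N^{-1}$ |
| Arbitrary convex, $m=2$ (affine price) | $N^{-1/2}$ | $N^{-1}$ |
| Arbitrary convex, $m\ge3$ | $N^{-1/2}$ | $N^{-1/2}$ |

The upper bounds are uniform over the populations in each class, and those of order $N^{-1/2}$ are due to [5]. The lower bounds use the identity price and suitable class parameters. Those of order $N^{-1/2}$ use sets that depend on $N$.

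The argument for the first row adapts the proximity technique of [9], and its constant is akin to the circuit imbalance measures of [10]. Randomizing part of an adversarial instance is the viewpoint of smoothed analysis [11].

Section II introduces the game and treats the worst case. Section III treats random demand, Section IV considers PEV charging, and Section V concludes.

### Notation

The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, the unit vectors by $e_j$, and the Jacobian of $g$ by $Dg$. We write $|v_1\wedge\dots\wedge v_r|$ for the $r$-dimensional volume of the parallelepiped spanned by $v_1,\dots,v_r$, and $\mathcal H^r$ for the Hausdorff measure. A point $x\in K$ solves the variational inequality $VI(K,T)$ if $\langle T(x),x'-x\rangle\ge0$ for all $x'\in K$.

## II. AGGREGATIVE GAMES AND WORST CASE DISTANCE

### A. Game formulation

Player $i=1,\dots,N$ chooses $x_i\in K_i\subset\mathbb R^m$ and pays

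$$J_i(x)=g(\sigma(x)+d)^\top x_i,\qquad \sigma(x)=\frac1N\sum_{j=1}^Nx_j. \tag{1}$$

We call $\sigma(x)$ the load and $d$ the inflexible demand, and set $K=\prod_iK_i$. This is the game of [1] with $Q=0$. The following assumption holds throughout.

**Assumption 1:** The sets $K_i$ are nonempty, compact, convex and contained in $\{\|x\|\le R\}$. A compact box $\Omega$ with nonempty interior contains $K_i+d$ for every $i$ and every $d$ considered. The price $g$ is $C^2$ near $\Omega$. On $\Omega$, the map $Dg$ is $H$-Lipschitz, $\|Dg\|\le L$, and $v^\top Dg\,v\ge\mu\|v\|^2$ for all $v$, with $\mu>0$. Finally, $N\ge N_0:=(1+HR/\mu)^2$.

For affine prices $N_0=1$. No symmetry of $Dg$ is required.

**Definition 1 (Mean field equilibrium):** A point $y\in K$ is a mean field equilibrium if every $y_i$ minimizes $\langle g(\sigma(y)+d),\cdot\rangle$ over $K_i$.

### B. Tools from variational inequalities

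The two notions of equilibrium are connected by the operators

$$T^\varepsilon(x)=\big(g(z)+\varepsilon Dg(z)^\top x_i\big)_{i=1}^N,\qquad z=\sigma(x)+d.$$

The next lemma collects standard facts. Its estimate is that of [5].

**Lemma 1:** For $0\le\varepsilon\le1/N_0$, the problem $VI(K,T^\varepsilon)$ is solvable and all its solutions give the same total demand $z^\varepsilon$. The solution is unique if $\varepsilon>0$. For $\varepsilon=0$ the solutions are the mean field equilibria, and for $\varepsilon=1/N$ the solution is the unique NE. Moreover, $z^\varepsilon$ is continuous in $\varepsilon$ and

$$\|z^\varepsilon-z^0\|\le R\sqrt{2L\varepsilon/\mu}. \tag{2}$$

*Proof:* Solutions exist because $K$ is compact and convex and $T^\varepsilon$ is continuous [12]. For $x\ne x'$ let $a=\|\sigma(x)-\sigma(x')\|$ and $b=(\frac1N\sum_i\|x_i-x_i'\|^2)^{1/2}$. Then

$$\tfrac1N\langle T^\varepsilon(x)-T^\varepsilon(x'),x-x'\rangle\ge\mu a^2+\varepsilon\mu b^2-\varepsilon HRab.$$

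This is positive for $0<\varepsilon\le1/N_0$, which gives uniqueness. The operator $T^{1/N}$ stacks the gradients $\nabla_{x_i}J_i$, and the Hessian of $J_i$ in $x_i$ is at least $(2\mu/N-HR/N^2)I\succ0$. Hence its solutions are exactly the Nash equilibria.

Adding the inequalities satisfied by any solution for $\varepsilon$ and any solution for $0$ yields $\mu\|z^\varepsilon-z^0\|^2\le2\varepsilon LR^2$. This proves (2), uniqueness of $z^0$ and continuity at $0$. Continuity elsewhere follows from compactness and uniqueness. ∎

Our object of study is

$$\Delta(d)=\|z^{1/N}-z^0\|.$$

In the rest of this section $x$ is the NE, $y$ is a mean field equilibrium, and

$$p=g(z^0),\qquad \pi=g(z^{1/N})-p,\qquad \xi_i=\tfrac1NDg(z^{1/N})^\top x_i.$$

Thus $y_i$ minimizes $\langle p,\cdot\rangle$ and $x_i$ minimizes $\langle p+\pi+\xi_i,\cdot\rangle$ over $K_i$. Furthermore,

$$\|\xi_i\|\le\omega:=LR/N,\qquad \mu\Delta^2\le\langle\pi,\sigma(x)-\sigma(y)\rangle. \tag{3}$$

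### C. Worst case distance: prescribed edge directions

**Definition 2 (Condition number):** Let $V=-V$ be a nonempty set of unit vectors. A $V$-polytope is a polytope whose edges are parallel to vectors of $V$. We set

$$\kappa(V)=\sup\Big\{\frac{\sum_j|a_j|}{\|\sum_ja_jv_j\|}\ :\ v_1,\dots,v_r\in V\text{ linearly independent},\ a\ne0\Big\}.$$

An infinite $V$ contains arbitrarily close vectors, so $\kappa(V)$ is finite exactly when $V$ is. For a fixed matrix $A$, the polytopes $\{x: Ax\le b_i\}$ share one finite $V$, whatever the vectors $b_i$.

**Lemma 2:** Let $u$ minimize $\langle p,\cdot\rangle$ and $u'$ minimize $\langle q,\cdot\rangle$ over a $V$-polytope. Then $u'-u$ lies in the convex cone generated by $\{v\in V:\langle q-p,v\rangle\le0\}$.

*Proof:* Let $F_\lambda$ be the optimal face for the cost $p+\lambda(q-p)$. There are $0=\lambda_0<\dots<\lambda_n=1$ and vertices $w_j$ that are optimal on all of $[\lambda_j,\lambda_{j+1}]$. The vertex $w_j$ minimizes $\langle q-p,\cdot\rangle$ on $F_{\lambda_j}$ and maximizes it on $F_{\lambda_{j+1}}$.

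A face lies in the cone spanned by its edges at any of its vertices. Applied to $F_{\lambda_j}$ at $w_j$, this shows that $w_0-u$ and all the differences $w_j-w_{j-1}$ lie in the required cone. Applied to $F_1$ at $w_{n-1}$, it shows the same for $u'-w_{n-1}$. These vectors sum to $u'-u$. ∎

**Proposition 1:** If every $K_i$ is a $V$-polytope, then

$$\Delta(d)\le\frac{\kappa(V)LR}{\mu N}.$$

For $g=\mathrm{Id}$, the supremum of $N\Delta(d)$ over all such games is exactly $\kappa(V)R$.

*Proof:* Apply Lemma 2 to each player with $q=p+\pi+\xi_i$. It follows that $\sigma(x)-\sigma(y)=\sum_ja_jv_j$, where $a_j\ge0$, $v_j\in V$ and $\langle\pi,v_j\rangle\le\omega$. By Carathéodory's theorem the $v_j$ can be taken linearly independent. Then (3) gives

$$\mu\Delta^2\le\omega\sum_ja_j\le\omega\kappa(V)\Delta.$$

For the second claim, take independent $v_1,\dots,v_r\in V$ and a nonzero $a\ge0$. Since $V=-V$, the sign restriction does not change $\kappa(V)$. Let $u$ be the vector in their span with $\langle u,v_j\rangle=1$ for all $j$. Then $\|u\|\ge\sum_ja_j/\|\sum_ja_jv_j\|$.

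Let $N$ be a multiple of $r$ and fix $0<R'<R$. Give $N/r$ players the set $[0,R]v_j$ and the strategy $x_i=R'v_j$, and put $d=-\sigma(x)-R'u/N$. The gradient $R'(v_j-u)/N$ of such a player is orthogonal to $v_j$, so $x$ is the NE. Its load is in the relative interior of the set of feasible loads. Hence $-d$ is a feasible load for large $N$. It has price zero and is therefore the mean field load. Thus $N\Delta=R'\|u\|$, and we let $R'\to R$. ∎

**Remark 1:** The bound also holds for the variational equilibria of [5] under a feasible coupling constraint $A\sigma(x)\le b$. One adds the multiplier terms $A^\top\lambda$ to the two prices, and complementary slackness preserves (3).

### D. Worst case distance: strongly convex sets

**Definition 3 (Strongly convex set):** A compact convex set is $\rho$-strongly convex if, whenever $u$ minimizes $\langle q,\cdot\rangle$ over it, all its points $u'$ satisfy

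$$\langle q,u'-u\rangle\ge\frac{\|q\|}{2\rho}\|u'-u\|^2. \tag{4}$$

Intersections of balls of radius $\rho$ have this property [13].

**Proposition 2:** If every $K_i$ is $\rho$-strongly convex, then

$$\Delta(d)\le\max\Big\{\frac{2LR}{\mu N},\ \rho^{1/3}\Big(\frac{LR}{\mu N}\Big)^{2/3}\Big\}.$$

For $m\ge2$ the exponent $2/3$ cannot be improved.

*Proof:* Assume $\mu\Delta>2\omega$. By (3), $\|\pi\|\ge\mu\Delta$, so that

$$\|p\|+\|p+\pi+\xi_i\|\ge\|\pi\|-\omega\ge\mu\Delta/2.$$

Adding the inequalities (4) at $x_i$ and at $y_i$ gives

$$\langle\pi,x_i-y_i\rangle\le\omega\|x_i-y_i\|-\frac{\mu\Delta}{4\rho}\|x_i-y_i\|^2\le\frac{\rho\omega^2}{\mu\Delta}.$$

Averaging over $i$ and using (3) proves the bound.

For sharpness take $g=\mathrm{Id}$, $d=-e_2$, and two equal groups whose sets are the unit balls centered at $\pm e_1$. The mean field load is $e_2$. The NE is characterized by $x_i=\mathrm{Proj}_{K_i}(-N(\sigma(x)+d))$. This is solved by $x_i=\mathrm{Proj}_{K_i}(\lambda e_2)$, where $\lambda>0$ satisfies

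$$\lambda/N=1-\lambda/\sqrt{1+\lambda^2}.$$

Hence $\lambda^3/N\to1/2$, and $\Delta=\lambda/N$ is asymptotic to $2^{-1/3}N^{-2/3}$. ∎

## III. AVERAGE DISTANCE

We now fix the population and draw $d$ at random. The players know its realization when they play.

**Proposition 3 (Average rate):** Let Assumption 1 hold on the support of $d$, and let $d$ have a density bounded by $\beta$. Suppose that one of the following holds.

(a) The $K_i$ are polytopes with, on average over $i$, at most $k$ nonempty faces.

(b) The $K_i$ are $\rho$-strongly convex.

(c) Each $K_i$ is defined by at most $k$ polynomial inequalities of degree at most $k$, and $g$ is semialgebraic.

(d) $m=2$ and $g$ is affine.

Then

$$\mathbb E\,\Delta(d)\le C\beta/N,$$

where $C$ depends only on $m,R,g,\Omega$ and on $k$ or $\rho$.

In this section $C$ and $O(\cdot)$ refer to constants with this dependence. The proof bounds the volume of the set of demands for which a coordinate of $z^\varepsilon$ crosses a given level. This volume is controlled by an $m\times m$ determinant. Multilinearity then reduces the problem to groups of at most $m$ players, as in the expansion of the volume of a Minkowski sum into mixed volumes.

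We use two known results.

**Theorem 1 (Coarea formula [14]):** Let $U\subset\mathbb R^m$ be convex and let $f:U\to\mathbb R^r$, $r\le m$, be locally Lipschitz. Then

$$\int_U|\nabla f_1\wedge\dots\wedge\nabla f_r|=\int_{\mathbb R^r}\mathcal H^{m-r}(f^{-1}(a))\,\mathrm da.$$

In particular, $\operatorname{vol}f(U)\le\int_U|\det Df|$ when $r=m$.

**Theorem 2 (Semialgebraic volume bound [15, Ch. 5]):** The measure $\mathcal H^r$ of a semialgebraic subset of $\Omega$ of dimension at most $r$ is bounded by a constant that depends only on $\Omega$ and on the number and degrees of the defining polynomials.

### A. Reduction to $m$ players

For $z\in\Omega$ and $0<\varepsilon\le1/N_0$, let $X_i(z,\varepsilon)$ be the unique solution of the variational inequality on $K_i$ with operator

$$u\mapsto g(z)+\varepsilon Dg(z)^\top u.$$

It does not depend on the other players. Put $q_i=g(z)+\varepsilon Dg(z)^\top X_i$, so that $X_i$ minimizes $\langle q_i,\cdot\rangle$ over $K_i$.

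Let $X_i',q_i'$ correspond to $(z',\varepsilon')$. The difference $q_i'-q_i$ equals $\varepsilon Dg(z)^\top(X_i'-X_i)$ up to an error of norm at most $C(\|z'-z\|+|\varepsilon'-\varepsilon|)$. Adding the two variational inequalities therefore gives

$$\varepsilon\mu\|X_i'-X_i\|\le C(\|z'-z\|+|\varepsilon'-\varepsilon|). \tag{5}$$

Thus $X_i$ is locally Lipschitz. We write $\partial X_i$ for any of its $m+1$ partial derivatives at an interior point of differentiability. A linear function that is minimized over $K_i$ at $X_i$ has zero derivative along the map $X_i$. Consequently,

$$\|\partial X_i\|\le C/\varepsilon,\qquad \partial X_i\perp\text{ every normal to }K_i\text{ at }X_i. \tag{6}$$

**Lemma 3:** Suppose that, for almost every $\varepsilon$, every $1\le r\le m$ and every choice of $r$ partial derivatives,

$$\frac1{N^r}\sum_{i_1,\dots,i_r}\int_\Omega|\partial X_{i_1}\wedge\dots\wedge\partial X_{i_r}|\,\mathrm dz\le\Gamma. \tag{7}$$

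Then $\mathbb E\,\Delta(d)\le m2^{m-1}\beta\Gamma/N$.

*Proof:* Define

$$\Psi(z,\varepsilon)=z-\frac1N\sum_iX_i(z,\varepsilon).$$

The solution of $VI(K,T^\varepsilon)$ has components $X_i(z^\varepsilon,\varepsilon)$. Hence $d=\Psi(z^\varepsilon,\varepsilon)$ for all $\varepsilon\in(0,1/N]$.

Fix a coordinate $l$ and let

$$S_a=\{(z,\varepsilon)\in\Omega\times(0,1/N):z_l=a\}.$$

If $a$ lies strictly between $z_l^0$ and $z_l^{1/N}$, the continuity in Lemma 1 implies $d\in\Psi(S_a)$. By Fubini's theorem, and Theorem 1 applied to the slices $S_a$,

$$\mathbb E|z_l^{1/N}-z_l^0|\le\beta\int\operatorname{vol}\Psi(S_a)\,\mathrm da\le\beta\int_0^{1/N}\!\!\int_\Omega|\det M_l|\,\mathrm dz\,\mathrm d\varepsilon.$$

Here $M_l$ has the columns $e_j-\frac1N\sum_i\partial_{z_j}X_i$ for $j\ne l$, and the column $-\frac1N\sum_i\partial_\varepsilon X_i$.

By multilinearity, $\det M_l$ is a sum of $2^{m-1}$ terms. Each is an average, over $r$-tuples of players with $r\ge1$, of determinants formed by $r$ derivatives and $m-r$ unit vectors. Such a determinant is bounded by the volume spanned by the $r$ derivatives. The inner integral is thus at most $2^{m-1}\Gamma$. Summing over $l$ concludes the proof. ∎

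It remains to establish (7) with $\Gamma$ independent of $\varepsilon$ and $N$. The map $g$ is injective on $\Omega$ and $|\det Dg|\ge\mu^m$. Up to a constant, we may therefore integrate over the price $p=g(z)\in g(\Omega)$ instead of $z$.

### B. Polytopes and strongly convex sets

*Proof of Proposition 3(a):* For every face of every $K_i$, fix an orthonormal basis of its direction space. Fix players $i_1,\dots,i_r$ and faces $F_1,\dots,F_r$. Consider those $z$ for which each $X_{i_j}$ lies in the relative interior of $F_j$.

By (6), $\partial X_{i_j}$ is parallel to $F_j$. Expanding it in the chosen basis gives

$$|\partial X_{i_1}\wedge\dots\wedge\partial X_{i_r}|\le C\varepsilon^{-r}\sum|v_1\wedge\dots\wedge v_r|, \tag{8}$$

where $v_j$ ranges over the basis of $F_j$. Moreover, $q_{i_j}$ is orthogonal to $F_j$, so that $|\langle v_j,p\rangle|\le\varepsilon LR$ for every $j$. For independent $v_1,\dots,v_r$, the prices in $g(\Omega)$ that satisfy these inequalities have volume at most

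$$\frac{(2\varepsilon LR)^r\,(\operatorname{diam}g(\Omega))^{m-r}}{|v_1\wedge\dots\wedge v_r|}.$$

Both $\varepsilon^{-r}$ and $|v_1\wedge\dots\wedge v_r|$ cancel, so every term of (8) has integral at most $C$. Summing over the faces and averaging over the players gives (7) with $\Gamma=Ck^m$. ∎

*Proof of Proposition 3(b):* If we use (4) in the derivation of (5), the factor $\varepsilon\mu$ improves to $\varepsilon\mu+\|q_i\|/(2\rho)$. Since $\|q_i-p\|\le\varepsilon LR$, we obtain

$$\|\partial X_i\|\le\frac C{\varepsilon+\|p\|}.$$

For $r<m$ this proves (7), because $\|p\|^{-r}$ is integrable on $g(\Omega)$.

For $r=m$, (6) gives $\langle q_i,\partial X_i\rangle=0$. Hence the component of $\partial X_i$ along $p/\|p\|$ is at most $\min\{1,\varepsilon LR/\|p\|\}\,\|\partial X_i\|$ in absolute value. Computing the determinant in an orthonormal basis that contains $p/\|p\|$, we find that the integrand in (7) is at most

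$$\frac{C\varepsilon}{(\varepsilon+\|p\|)^{m+1}}.$$

The integral of this function over $\mathbb R^m$ is finite and independent of $\varepsilon$. ∎

### C. Semialgebraic and planar sets

Condition (7) involves columns of Jacobians, whereas Theorem 1 involves rows. The next lemma passes from one to the other.

**Lemma 4:** Write $G=Dg(z)$. For almost every $(z,\varepsilon)$, each partial derivative of $X_i$ has the form

$$\partial X_i=G^{-\top}\big((D_zX_i)^\top a+b\big),\qquad\|a\|,\|b\|\le C.$$

*Proof:* Fix $\varepsilon$ and let $w(z)=X_i-q_i/\varepsilon$, so that $X_i=\mathrm{Proj}_{K_i}(w)$. Comparing the identity $g(z)=\varepsilon(X_i-w-Dg(z)^\top X_i)$ at two points gives

$$(\mu-\varepsilon HR)\|z-z'\|\le\varepsilon(L+2)\|w-w'\|.$$

As $\varepsilon HR\le\mu/4$, preimages of null sets under $w$ are null. For almost every $z$, the projection thus has a derivative $\Pi$ at $w(z)$. The projection is the nonexpansive gradient of a convex function, so $\Pi$ is symmetric and $0\preceq\Pi\preceq I$.

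Differentiate $X_i=\mathrm{Proj}_{K_i}(X_i-\gamma q_i)$, which holds for every fixed $\gamma>0$, and then set $\gamma=1/\varepsilon$. We obtain

$$(I-\Pi+\Pi G^\top)\,\partial X_i=-\Pi f/\varepsilon,$$

where $f=Ge_j+O(\varepsilon)$ for $\partial_{z_j}$ and $f=G^\top X_i$ for $\partial_\varepsilon$.

If $u=\Pi(u-G^\top u+v)$, then $\Pi^2\preceq\Pi$ gives $\|u\|^2\le\langle u-G^\top u+v,u\rangle$, whence $\mu\|u\|\le\|v\|$. Therefore

$$W=(I-\Pi+\Pi G^\top)^{-1}\Pi$$

is well defined and $\|W\|\le1/\mu$. The same argument applies with $G$ in place of $G^\top$. From $(I-\Pi+\Pi G)\Pi=\Pi(I-\Pi+G\Pi)$ we get $W^\top=(I-\Pi+\Pi G)^{-1}\Pi$. The resolvent identity then yields

$$W=W^\top\big(I+(G-G^\top)W\big).$$

Thus $\partial X_i=-Wf/\varepsilon=-W^\top a/\varepsilon$ with $\|a\|\le C$. Finally, $D_zX_i=-WG/\varepsilon+O(1)$, so that $-W^\top/\varepsilon=G^{-\top}(D_zX_i)^\top+O(1)$. ∎

*Proof of Proposition 3(c) and (d):* The matrix $G$ is common to all the players and $\|G^{-1}\|\le1/\mu$. By Lemma 4 and multilinearity, it suffices to bound

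$$\int_\Omega|\nabla f_1\wedge\dots\wedge\nabla f_r|=\int_{[-R,R]^r}\mathcal H^{m-r}(f^{-1}(a))\,\mathrm da \tag{9}$$

for $1\le r\le m$, where each $f_j$ is a coordinate of some $X_i(\cdot,\varepsilon)$. The left side is finite by (5), so almost every fiber has finite measure.

In case (c), the fibers are defined by first order formulas of a fixed format. By the Tarski–Seidenberg theorem they are semialgebraic, with complexity independent of $a$, $\varepsilon$ and the players. Those of finite measure have dimension at most $m-r$, and Theorem 2 bounds (9).

In case (d), the level set on which the $l$-th coordinate of $X_i$ equals $a$ is the preimage under $g$ of

$$-\bigcup_{u\in K_i,\ u_l=a}\big(\varepsilon G^\top u+\mathcal N_i(u)\big),$$

where $\mathcal N_i(u)$ is the normal cone. Discard the countably many $a$ that are extreme values of the coordinate or correspond to corners of $K_i$. If $K_i$ has interior, the displayed set is empty or consists of a segment and two rays. Otherwise it is empty or a line. Since $g$ is affine, almost every fiber has bounded length when $r=1$. When $r=2$, almost every fiber is a finite set and a union of at most nine convex sets, so it has at most nine points. This bounds (9). ∎

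**Remark 2:** For $g=\mathrm{Id}$, $T^\varepsilon$ is also the mean field operator of the game with the added cost $\frac\varepsilon2\|x_i\|^2$. In this case the proofs of the upper bounds work with any $\varepsilon\in(0,1]$ in place of $1/N$. They therefore also bound the bias caused by an artificial quadratic term.

### D. Sharpness

We take $g=\mathrm{Id}$ in this subsection. The order $1/N$ in Proposition 3 cannot be improved. If $\|d\|\le1$ and all players have the unit ball, then $\Delta=\|d\|/(N+1)$. If they all have the segment $[-v,v]$ with $\|v\|=1$, then $\Delta=|\langle d,v\rangle|/(N+1)$.

Markov's inequality and (2) turn Proposition 3 into

$$\mathbb P(\Delta\ge\delta)\le\frac{C\beta}{N\delta},\qquad \mathbb E\,\Delta^\nu\le C_\nu\beta N^{-(\nu+1)/2}\quad(\nu\ge1). \tag{10}$$

The next result shows that both estimates are sharp in cases (a), (c) and (d), the first at all scales between $1/N$ and $N^{-1/2}$. With $\theta=N^{-1/2}$ it also shows that (2) is sharp.

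**Proposition 4:** Let $N$ be even and $N^{-1/2}\le\theta\le1$. Let two equal groups have the segments $[0,2]\cdot(\pm1,\theta)$, and let $d$ be uniform on $[-2,2]^2$. Then

$$\mathbb P\Big(\Delta\ge\frac1{3N\theta}\Big)\ge\frac\theta{64}.$$

*Proof:* The NE is the unique minimizer of $\|\sigma(x)+d\|^2+N^{-2}\sum_i\|x_i\|^2$, so players in the same group act alike. Write their strategies as $(B\pm A)(\pm1,\theta)$, where $|A|\le B\le2-|A|$. The load is $(A,\theta B)$, and the function to be minimized is

$$(A+d_1)^2+(\theta B+d_2)^2+\eta(A^2+B^2),\qquad\eta=\frac{1+\theta^2}N\in\Big[\frac1N,2\theta^2\Big].$$

Suppose $|d_1|\le1/4$ and $\theta\le-d_2\le3\theta/2$, an event of probability $\theta/64$. Then $-d$ is feasible and is the mean field load. The unconstrained minimizer is

$$A=-\frac{d_1}{1+\eta},\qquad B=-\frac{\theta d_2}{\theta^2+\eta}\in[1/3,3/2].$$

It is feasible, and thus $\Delta\ge|d_2|\eta/(\theta^2+\eta)\ge1/(3N\theta)$. ∎

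Finally, Proposition 3(d) does not extend to dimension three.

**Proposition 5:** Let $d$ be uniform on $[-55,0]\times[25,26]\times[1,2]$. For every even $N\ge200$ there is a population in $\mathbb R^3$ with two types and $R=6$ such that

$$\mathbb P\Big(\Delta\ge\frac1{7\sqrt N}\Big)\ge\frac18.$$

*Proof:* Let $n=6\lceil\sqrt N\rceil$ and $h=1/n$. Then $h\ge2/N$ and $1/(7\sqrt N)\le h\le1/(6\sqrt N)$. Define

$$w_j=(jh,\ j^2h^2,\ j\bmod2),\qquad j=0,\dots,n.$$

Half of the players have the set $\operatorname{conv}\{2w_j\}$, and the others have $\{(0,0)\}\times[-6,0]$.

For $a,b\ge0$, the function $r\mapsto(a+d_1)r+(b+d_2)r^2$ is minimized at

$$\phi(a,b)=-\frac{a+d_1}{2(b+d_2)}.$$

Fix an even $j<n$, put $s=jh$, and consider the event

$$\phi(s,s^2)\in[s+0.6h,\ s+0.9h]. \tag{11}$$

On this event, increasing the two arguments by $a'\in[0,h]$ and $b'\in[0,2h]$ decreases $\phi$ by

$$\frac{a'+2b'\phi(s,s^2)}{2(s^2+b'+d_2)}\le\frac h{10}.$$

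The new minimizer therefore lies in $[s+h/2,s+h]$.

*Mean field equilibrium.* Let the groups play $2w_{j+1}$ and $-2(1+d_3)e_3$. The third price is zero, so the second group is indifferent. The first two prices correspond to $a'=h$ and $b'=(s+h)^2-s^2\le2h$. Hence $s+h$ is a grid point nearest to the minimizer, and $2w_{j+1}$ is optimal.

*Nash equilibrium.* Let the groups play $2w_j$ and $-\frac{2Nd_3}{N+2}e_3$. The gradient of the second group has zero third component. That of the first group is

$$q=\Big((1+\tfrac2N)s+d_1,\ \ (1+\tfrac2N)s^2+d_2,\ \ \tfrac{2d_3}{N+2}\Big).$$

It corresponds to $a',b'\le2/N\le h$, so the minimizer $\hat s$ satisfies $|\hat s-s|\le h$. Up to a constant independent of $l$,

$$\langle q,w_l\rangle=q_2(lh-\hat s)^2+q_3\,(l\bmod2).$$

The index $j$ is best among the even indices. It also beats the odd ones, because $q_2h^2\le28h^2\le1/N\le q_3$. This profile is thus the NE.

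On the event (11), the first coordinates of the two loads differ by $h$. Given $d_2$, this event is an interval of values of $d_1$ in $[-55,0]$ of length at least $15h$. The $n/2$ events are disjoint, since they give different mean field loads. Their total probability is at least $7.5/55>1/8$. ∎

Propositions 4 and 5 extend to higher dimensions by adding coordinates in which all strategies vanish.

## IV. CHARGING A FLEET OF PEVS

### A. Formulation of the problem

As in [1], [2], the state of charge of vehicle $i$ obeys $s_i^{t+1}=s_i^t+a_ix_i^t$ over $m=\tau$ slots, with $a_i>0$ and prescribed initial and final values. We also allow individual bounds on the intermediate states and individual rate limits $0\le x_i^t\le\bar u_i^t\le\bar u$, which can encode arrival and departure times.

The price in slot $t$ is $\varphi(z_t)$, where $\varphi$ is $C^2$ and $0<\mu\le\varphi'\le L$ on the relevant range. This includes the linear price of [1]. It also includes the power law with exponent $1.5$ when the inflexible demand is bounded away from zero.

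### B. Linear and nonlinear marginal price

**Proposition 6:** In every slot, the Nash and mean field prices of this model differ by at most $(\tau-1)L\bar u/N$. For a linear price, the total consumptions of the fleet differ by at most $(\tau-1)\bar u$ in every slot.

*Proof:* The constraints active on a face of $K_i$ fix some coordinates and the sums over consecutive blocks that partition the horizon. Every edge is therefore parallel to some $e_s-e_t$. The entries of $\xi_i$ lie in $[0,L\bar u/N]$. By Lemma 2, $\sigma(x)-\sigma(y)$ is the net inflow of a nonnegative flow on the slots, whose arcs $t\to s$ all satisfy $\pi_s-\pi_t\le L\bar u/N$.

The net inflow at $s$ has the sign of $\pi_s$. By flow decomposition, every slot with nonzero net inflow is an endpoint of a simple directed path from some $t$ with $\pi_t<0$ to some $s$ with $\pi_s>0$. Summing along this path gives $|\pi_s|+|\pi_t|\le(\tau-1)L\bar u/N$. For a linear price of slope $L$, multiply by $N/L$. ∎

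The homogeneous fleet simulated in [1] has $N=10^7$, $\tau=24$ and a requirement of 10 kWh per vehicle. For the linear price, (2) bounds the difference in total consumption by about 45 MW. Proposition 6 bounds it by 230 kW in every hour, whatever the size of the fleet.

### C. Heterogeneous batteries

With self-discharge and time varying efficiencies, the dynamics become $s_i^{t+1}=\alpha_is_i^t+a_i^tx_i^t$. The edge directions then vary continuously across the fleet, and Proposition 1 gives no uniform constant. The number of faces is still bounded in terms of $\tau$. Proposition 3(a) thus gives an expected distance $O(1/N)$ for both price laws, provided the demand has bounded support and bounded density.

Both price laws are semialgebraic. By Proposition 3(c), the conclusion persists if each vehicle also has a bounded number of convex quadratic constraints, such as a limit on $\sum_t(x_i^t)^2$.

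## V. CONCLUSIONS

For strongly monotone prices and costs without a quadratic term, the distance between the Nash and mean field loads depends on the geometry of the strategy sets. In the classes considered, its worst case order is $N^{-1}$, $N^{-2/3}$ or $N^{-1/2}$. Under any hypothesis of Proposition 3, the expected difference in *total* load stays bounded as the population grows, while general convex sets in dimension three allow it to grow like $\sqrt N$.

Our constant in Proposition 3(a) is at least exponential in $m$, and its optimal growth remains open. We also do not know whether the planar result extends to nonlinear prices.
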